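\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[a4paper]{geometry}
\usepackage{parskip}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Strong Invariance Principle\\ for Ergodic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pengel and Bierkens approximate additive functionals of a polynomially ergodic Markov process by a sum of two time-changed Brownian motions. Their argument combines Nummelin splitting in continuous time with an invariance principle for dependent sequences. We give a short proof based on the returns of a skeleton chain to a single set, the Poisson equation and Skorokhod's embedding. It covers the whole stated range of parameters and removes the logarithmic factors from the error. We also determine for which parameters the time changes can be taken deterministic. In that case one Brownian motion suffices.
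\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a Markov process with c\`adl\`ag paths in a Polish space $E$, transition semigroup $(P_t)$ and invariant probability measure $\pi$. For a $\pi$-integrable function $f$, consider
\[
S(T)=\int_0^T f(X_s)\,ds-T\pi(f).
\]
It is understood throughout that these integrals exist almost surely under the initial distribution in question. A strong invariance principle couples $S$ with a Brownian motion and bounds their difference almost surely as $T\to\infty$. We study processes that are \emph{polynomially ergodic of order} $\beta>0$, meaning that
\begin{equation}\label{erg}
\|P_t(x,\cdot)-\pi\|\le V(x)\,t^{-\beta},\qquad x\in E,\ t>0,
\end{equation}
for some $\pi$-integrable $V:E\to(0,\infty)$. Here $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

For i.i.d.\ summands with $p>2$ moments, the optimal error $o(n^{1/p})$ is due to Koml\'os, Major and Tusn\'ady \cite{KMT} and Major \cite{Major}. For stationary sequences with $r>p$ moments and strong mixing coefficients $O(n^{-\beta})$, Shao and Lu \cite{SL} obtain this error up to logarithms when $p\le4$ and $\beta>pr/(r-p)$. Dedecker, Doukhan and Merlev\`ede \cite{DDM} relax the condition to $\beta>(p-2/p)r/(r-p)$. Both use martingale approximation and Skorokhod's embedding. Merlev\`ede and Rio \cite{MR} reach $\beta>(p-1)r/(r-p)$ for $p\le3$ by conditional quantile transformations; see Dedecker, Merlev\`ede and Rio \cite{DMR} for bounded variables and $p\le 4$. Multivariate results for Markov chains are given by Banerjee and Vats \cite{BV} and Pengel, Yang and Zhou \cite{PYZ}. Li and Wu \cite{LW} obtain optimal errors for functions of i.i.d.\ innovations and for flows built over them.

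In continuous time, the main theorem of Pengel and Bierkens \cite[Theorem 4.5]{PB} assumes $\pi(|f|^{p+\varepsilon})<\infty$ and $\beta>p/\varepsilon+3$, a condition that does not imply any of the three above. It approximates $S$ by two time-changed Brownian motions, with error of order
\begin{equation}\label{psi}
\psi_T=\max\{T^{1/4}\log T,\ T^{1/p}\log^2T\}.
\end{equation}
Their proof cuts the path into one-dependent cycles by the splitting of L\"ocherbach and Loukianova \cite{LL}, and bounds cycle moments through Nummelin and Tuominen \cite{NT}. It then applies the split invariance principle of Berkes, H\"ormann and Schauer \cite{BHS} and a strong approximation of the number of cycles.

We construct the approximation without these tools. Observe $X$ on a coarse time grid and keep only its visits to a sublevel set of $V$. Directly from \eqref{erg}, the resulting chain contracts total variation distance by a factor $1/2$. Its Poisson equation is therefore solved by a geometric series, and Skorokhod's embedding of the associated martingale gives the first Brownian motion. The second one follows $S$ through the few exceptionally large cycles. No strong invariance principle is quoted, not even for independent variables.

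The general scheme is classical. The process on a set goes back to Harris \cite{Harris}, the martingale decomposition to Gordin and Lif\v{s}ic \cite{GL}, and the embedding argument to Strassen \cite{Strassen}. Passing to an induced system first is standard in dynamics, see Melbourne and Nicol \cite{MN} and Melbourne and Varandas \cite{MV}. Our use of the second Brownian motion is an elementary instance of Monroe's idea \cite{Monroe} of representing semimartingales as time-changed Brownian motions. Our contribution is to show that \eqref{erg} alone supplies everything this scheme needs, with sharp exponents.

Section 2 describes an example that identifies the critical exponent. Section 3 introduces the cycles, Section 4 states and discusses the results, and Section 5 contains the proofs.

\section{Motivating Example: Rare episodes on many time scales}

Fix $\beta>0$ and $r>2$, and put $b_k=k^{-2}2^{-k\beta}$. Let $E$ be the countable set of sequences $x=(x_k)_{k\ge1}$ in $\{0,1\}$ with finitely many ones. Independently for each $k$, at the events of a Poisson process of rate $2^{-k}$, replace $x_k$ by a fresh Bernoulli$(b_k)$ variable. This defines an irreducible chain with bounded jump rates and invariant law $\pi=\bigotimes_k\mathrm{Bernoulli}(b_k)$. Coupling it with a stationary copy that uses the same replacements gives
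\[
\|P_t(x,\cdot)-\pi\|\le\sum_k(x_k+b_k)e^{-t2^{-k}}
\le c_\beta(1+t)^{-\beta}\sum_k(x_k+b_k)2^{k\beta}.
\]
The last sum has $\pi$-integral $2\sum_k k^{-2}$, so \eqref{erg} holds. The function $f(x)=\max_kx_k2^{k\beta/r}$ satisfies $\pi(f^r)\le\sum_kk^{-2}<\infty$.

Coordinate $k$ is switched on about once in $2^{k(\beta+1)}$ units of time, up to powers of $k$. It then adds about $2^{k(1+\beta/r)}$ to $S$, faster than a Brownian motion moves. This suggests that the error $T^{1/q_*}$, where
\begin{equation}\label{qstar}
q_*=\frac{r(\beta+1)}{r+\beta},
\end{equation}
is the limit of approximations with deterministic time changes. Theorem \ref{one} and Proposition \ref{sharp} confirm this exponent.

\section{Return cycles in continuous time}

Assume \eqref{erg}. Fix an integer $m\ge1$ so large that
\[
C=\{x: V(x)\le m^\beta/4\}
\]
has positive measure, and write $\pi_C=\pi(\,\cdot\mid C)$. Let $H_0=0$, and let $H_1<H_2<\cdots$ be the times in $\{m,2m,\dots\}$ at which $X$ lies in $C$. We call $[H_{k-1},H_k)$ the $k$-th cycle. The $H_k$ are integer-valued stopping times, so $Y_k=X_{H_k}$ is a Markov chain. Denote its kernel by $Q$, the natural filtration of $X$ by $(\F_t)$, and the shifts by $\theta_t$.

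\begin{proposition}\label{cycles}
The times $H_k$ are almost surely finite from every starting point. Moreover:
\begin{enumerate}
\item[(i)] $\theta_{H_1}$ preserves $\PP_{\pi_C}$, and $\EE_{\pi_C}\int_0^{H_1}h(X_s)\,ds=m\pi(h)/\pi(C)$ for all $h\in L^1(\pi)$;
\item[(ii)] $\EE_{\pi_C}H_1^{\beta+1}<\infty$;
\item[(iii)] $\|Q^n(y,\cdot)-\pi_C\|\le2^{-n}$ for all $y\in C$ and $n\ge0$.
\end{enumerate}
\end{proposition}

Our approximation uses only these cycles. However, \cite{PB} expresses the asymptotic variance through regeneration times, which we recall in order to recover that formula. They are defined under the following additional hypothesis of \cite{PB}.

\begin{assumption}\label{LLass}
$X$ is an aperiodic, positive Harris recurrent strong Markov process. Its semigroup is Feller and has jointly measurable densities with respect to a $\sigma$-finite measure.
\end{assumption}

The resolvent $U=\int_0^\infty e^{-t}P_t\,dt$ then satisfies $U(x,\cdot)\ge\alpha\nu$ on a set $C_0$ with $\pi(C_0)>0$, for some $\alpha\in(0,1)$ and a probability measure $\nu\ll\pi$. Put $A=C_0\times[0,\alpha]$. The construction of \cite{LL} provides unit-rate Poisson times $0=T_0<T_1<\cdots$, independent of $X$, and uniform marks $\zeta_n\in[0,1]$. The split chain $(X_{T_n},\zeta_n)$ is Markov, with $\zeta_0$ independent of $X_0$ and with kernel $K((x,u),dy)\,du'$, where
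\[
\int_0^1K((x,u),\cdot)\,du=U(x,\cdot),\qquad K((x,u),\cdot)=\nu\ \text{ for }(x,u)\in A.
\]
Set $R_0=0$ and $R_{k+1}=T_{n+1}$, where $n$ is the first index with $T_n>R_k$ and $(X_{T_n},\zeta_n)\in A$. Let $\xi_k=S(R_k)-S(R_{k-1})$. By \cite{LL} and Sigman \cite{Sigman}, the pairs $(\xi_k,R_k-R_{k-1})$ are stationary and one-dependent under $\PP_\nu$, and
\begin{equation}\label{occ}
\EE_\nu\int_0^{R_1}h(X_s)\,ds=\varrho\,\pi(h)\quad\text{for } h\in L^1(\pi),\qquad\text{where }\varrho=\EE_\nu R_1\in(0,\infty).
\end{equation}

\section{Main Theorems}

The first result uses one Brownian motion, run at constant speed.

\begin{theorem}\label{one}
Let $X$ be polynomially ergodic of order $\beta$, and let $\pi(|f|^r)<\infty$ for some $r>2$. Suppose that $q=\min\{q_*,4\}>2$. Then there is a constant $\sigma_f^2\ge0$ such that, for every initial distribution, $X$ can be coupled with a standard Brownian motion $W$ so that
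\[
|S(T)-W(\sigma_f^2T)|=O(T^{1/q}\log T)\quad\text{a.s.}
\]
\end{theorem}

The second result is \cite[Theorem 4.5]{PB}, with an error smaller than \eqref{psi}.

\begin{theorem}\label{main}
Let $p>2$ and $\varepsilon>0$. Let $X$ be polynomially ergodic of order $\beta>p/\varepsilon+3$, and let $\pi(|f|^{p+\varepsilon})<\infty$. For every initial distribution, $X$ can be coupled with standard Brownian motions $W_1,W_2$ and non-decreasing processes $\sigma_T^2,\tau_T^2$ so that, almost surely,
\begin{equation}\label{split}
|S(T)-W_1(\sigma_T^2)-W_2(\tau_T^2)|=O\big(\max\{T^{1/4},T^{1/p}\}\big),
\end{equation}
\[
\sigma_T^2=\sigma_f^2T+O(T/\log T),\qquad \tau_T^2=O(T/\log T).
\]
If Assumption \ref{LLass} holds as well, then $\EE_\nu\xi_1^2<\infty$ and
\begin{equation}\label{var}
\sigma_f^2=\sigma_\xi^2/\varrho,\qquad\text{where }\sigma_\xi^2=\Var_\nu(\xi_1)+2\Cov_\nu(\xi_1,\xi_2).
\end{equation}
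\end{theorem}

The time changes in Theorem \ref{main} are random. So are those of \cite{PB}, which depend on the number of regenerations, as Section 6 of that paper points out. In part of the parameter range this cannot be avoided.

\begin{proposition}\label{sharp}
The process of Section 2 satisfies Assumption \ref{LLass}. Take $f$ as in that section, and let $\sigma_T^2,\tau_T^2$ be deterministic, non-decreasing and $O(T)$. Then for every $0<\gamma<1/q_*$ and every coupling with Brownian motions $W_1,W_2$,
\[
\limsup_{T\to\infty}T^{-\gamma}|S(T)-W_1(\sigma_T^2)-W_2(\tau_T^2)|=\infty\quad\text{a.s.}
\]
\end{proposition}

Thus, with $r=p+\varepsilon$, the error $O(\psi_T)$ can be guaranteed with deterministic time changes if and only if $q_*\ge\min\{p,4\}$. In that case Theorem \ref{one} attains it with $\sigma_T^2=\sigma_f^2T$ and $\tau_T^2=0$. For $p\le4$ the condition reads $\beta\ge(p-1)(p+\varepsilon)/\varepsilon$. It fails, for instance, for $p=3$, $\varepsilon=1$ and $\beta=7$, where Theorem \ref{main} applies but $q_*=32/11$.

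\begin{remark}
Statements and numbering from \cite{PB} refer to the arXiv preprint of November 2021. There, the bound on the $p$-th moment of a cycle (Theorem 4.4) loses an outer exponent $1/p$ in an application of H\"older's inequality. With this exponent restored, that argument needs $\beta>1+p(p+\varepsilon)/\varepsilon$. Our proof works under the stated condition $\beta>p/\varepsilon+3$ because, for $p\le 4$, it needs only a cycle moment of order greater than $1+p/2$.
\end{remark}

\section{Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Kac's formula} (see \cite{Kac} and \cite[Section 1.5]{Aaronson}). Let $\theta$ preserve a probability measure $\PP$, and let $G$ be an event such that $\kappa(\omega)=\min\{n\ge1:\theta^n\omega\in G\}$ is a.s.\ finite. Then $\theta^\kappa$ preserves $\PP(\,\cdot\mid G)$, and $\EE[\sum_{j=0}^{\kappa-1}F\circ\theta^j\mid G]=\EE F/\PP(G)$ for $F\ge0$.
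\item[(F2)] \emph{Martingale strong law} \cite[Theorem 2.18]{HH}. If $(d_k)$ are martingale differences bounded in $L^s$, $1<s\le2$, then $\sum_{k\le n}d_k=o(n^{1/s}\log n)$ a.s.
\item[(F3)] \emph{Skorokhod's embedding} \cite[Theorem A.1]{HH}. A mean-zero martingale whose differences $D_k$ are bounded in $L^q$, $q\ge2$, can be realised as $(W(\Gamma_n))_n$. Here $W$ is a Brownian motion, $0=\Gamma_0\le\Gamma_1\le\cdots$, and the variables $\Gamma_k-\Gamma_{k-1}-D_k^2$ are martingale differences bounded in $L^{q/2}$.
\item[(F4)] \emph{Exact coupling} \cite{Goldstein}. Take two random sequences in a Polish space. If the total variation distance between their laws from time $n$ onwards tends to zero, then they can be coupled so that a.s.\ they eventually agree.
\item[(F5)] \emph{Two consequences of the Borel--Cantelli lemma.} Identically distributed variables $\eta_k\in L^s$ satisfy $\eta_k=O(k^{1/s})$ a.s. A Brownian motion satisfies $|W(t)-W(s)|^2\le c(1+t-s)\log(2+t)$ for all $0\le s\le t$, with an a.s.\ finite random $c$.
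\end{enumerate}
All random objects take values in Polish spaces, so couplings with a common marginal can be glued together. We do this without further comment.

\subsection{Proposition \ref{cycles}}

Relations between convergence rates and moments of return times are usually derived from renewal theory, as in Bolthausen \cite{Bolthausen} and \cite{NT}. The one we need follows from a good-$\lambda$ inequality in the manner of Burkholder and Gundy \cite{BG}.

\begin{lemma}\label{return}
Let $(Z_n)$ be a Markov chain with kernel $P$ and invariant law $\pi$. Suppose that $\|P^n(z,\cdot)-\pi\|\le V(z)n^{-\beta}$ for $n\ge1$, where $0\le V\le\infty$ and $\pi(V)<\infty$. Let $C$ be any set with $\pi(C)>0$, and let $\kappa=\min\{n\ge1:Z_n\in C\}$. Then $\EE_\pi\kappa^\beta<\infty$ and $\EE_{\pi_C}\kappa^{\beta+1}<\infty$.
\end{lemma}

\begin{proof}
Put $c=\pi(C)/2$, and let $\ell(z)$ be the least positive integer with $V(z)\ell(z)^{-\beta}\le c$. Then $\pi(\ell^\beta)<\infty$, and $\PP_z(\kappa\le\ell(z))\ge c$ whenever $V(z)<\infty$. Choose $a\in(0,1)$ with $(1-c)a^{-\beta}<1$.

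Let $t>0$ and $n=\lfloor at\rfloor$. If $\kappa>t$, then either $\ell(Z_n)>(1-a)t$, or $\kappa>n$ and the chain avoids $C$ for a further $\ell(Z_n)$ steps. By the Markov property,
\[
\PP_\pi(\kappa>t)\le\pi\big(\ell>(1-a)t\big)+(1-c)\,\PP_\pi(\kappa>at).
\]
Integrating against $\beta t^{\beta-1}dt$ over $[0,u]$ gives
\[
\EE_\pi(\kappa\wedge u)^\beta\le(1-a)^{-\beta}\pi(\ell^\beta)+(1-c)a^{-\beta}\,\EE_\pi(\kappa\wedge u)^\beta.
\]
Move the last term to the left and let $u\to\infty$ to obtain the first claim. The second follows from (F1) with $F=\kappa^\beta$, since $\sum_{j=0}^{\kappa-1}(\kappa-j)^\beta\ge\kappa^{\beta+1}/(\beta+1)$.
\end{proof}

\subsubsection{Proof of Proposition \ref{cycles}}

\begin{proof}
Lemma \ref{return} for the skeleton $(X_{nm})_n$ gives (ii) and $\PP_\pi(H_1<\infty)=1$. Part (i) is then (F1) for the shift $\theta_m$. For any $x$, the Markov property at time $nm$ and \eqref{erg} give $\PP_x(H_1<\infty)\ge1-V(x)(nm)^{-\beta}$. Letting $n\to\infty$ shows that all $H_k$ are finite.

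For $B\subset C$, let $\varphi_B(z)\in[0,1]$ be the $\PP_z$-probability that the first of $X_0,X_m,X_{2m},\dots$ to lie in $C$ lies in $B$. Then $Q(y,B)=P_m\varphi_B(y)$. Hence, by the definition of $C$,
\[
\|Q(y,\cdot)-Q(y',\cdot)\|\le\|P_m(y,\cdot)-P_m(y',\cdot)\|\le\tfrac12,\qquad y,y'\in C.
\]
So $Q$ contracts the distance between probability measures on $C$ by the factor $1/2$. As $\pi_CQ=\pi_C$ by (i), part (iii) follows.
\end{proof}

\subsection{Theorem \ref{one}}

From now on $\PP$ and $\EE$ refer to the initial distribution $\pi_C$. We apply the next lemma twice, first to the cycle integrals and then to the clock of the embedding.

\begin{lemma}\label{poisson}
Let $\eta\in L^s(\PP)$, $s>1$, be $\F_{H_1}$-measurable with mean zero, and put $\eta_k=\eta\circ\theta_{H_{k-1}}$. Then there is $g\in L^s(\pi_C)$ such that
\[
D_k=\eta_k+g(Y_k)-g(Y_{k-1}),\qquad k\ge1,
\]
are stationary martingale differences. If $s\le2$, then $\sum_{k\le n}\eta_k=O(n^{1/s}\log n)$ a.s.
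\end{lemma}

\begin{proof}
The function $h(y)=\EE_y\eta$ lies in $L^s(\pi_C)$ and has mean zero. The measure $|Q^n(y,\cdot)-\pi_C|$ has mass at most $2^{1-n}$ and is dominated by $Q^n(y,\cdot)+\pi_C$. H\"older's inequality therefore gives
\[
|Q^nh(y)|^s\le2^{(1-n)(s-1)}\big(Q^n|h|^s(y)+\pi_C(|h|^s)\big).
\]
Integrating in $y$ shows that $Q^nh$ decays geometrically in $L^s(\pi_C)$. Thus $g=\sum_{n\ge0}Q^nh$ converges in that space, and $\EE[D_k\mid\F_{H_{k-1}}]=(h+Qg-g)(Y_{k-1})=0$. The last claim follows by telescoping, (F2) and (F5).
\end{proof}

\subsubsection{Proof of Theorem \ref{one}}

\begin{proof}
We may assume that $\pi(f)=0$.

\emph{The initial distribution.} For any $\mu$, \eqref{erg} and dominated convergence give $\|\mu P_n-\pi_CP_n\|\to0$. Apply (F4) to the path segments $(X_{n+s})_{0\le s\le1}$. The processes started from $\mu$ and $\pi_C$ then eventually agree, so their additive functionals differ by $O(1)$. It therefore suffices to start from $\pi_C$.

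\emph{The martingale.} Definition \eqref{qstar} says that $q_*(1-1/r)=(\beta+1)(1-q_*/r)$. By the inequalities of H\"older and Young, for every $t>0$,
\begin{equation}\label{young}
\Big(\int_0^t|f(X_s)|\,ds\Big)^{q_*}
\le t^{q_*(1-1/r)}\Big(\int_0^t|f(X_s)|^r ds\Big)^{q_*/r}
\le t^{\beta+1}+\int_0^t|f(X_s)|^r ds.
\end{equation}
Take $t=H_1$. By Proposition \ref{cycles}, $\int_0^{H_1}|f(X_s)|\,ds$ lies in $L^q$ and $\EE S(H_1)=0$. Let $g$ and $D_k$ be given by Lemma \ref{poisson} for $\eta=S(H_1)$ and $s=q$. By (F3), we can write $\sum_{k\le n}D_k=W(\Gamma_n)$. For $H_{k-1}\le T<H_k$, which forces $k\le T+1$, define
\[
\sigma_T^2=\Gamma_{k-1},\qquad \Delta(T)=S(T)-S(H_{k-1})-g(Y_{k-1}).
\]
Telescoping gives the identity
\begin{equation}\label{decomp}
S(T)=g(Y_0)+W(\sigma_T^2)+\Delta(T).
\end{equation}
On the $k$-th cycle,
\begin{equation}\label{Bk}
|\Delta(T)|\le B_k:=|g(Y_{k-1})|+\int_{H_{k-1}}^{H_k}|f(X_s)|\,ds,
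\end{equation}
and the $B_k$ are identically distributed and lie in $L^q$.

\emph{The clock.} Put $\sigma_f^2=\EE D_1^2/\EE H_1$. Since $q<\beta+1$, we have $H_1\in L^q$. Apply (F2) to the differences in (F3), and then Lemma \ref{poisson} to $\eta=D_1^2-\sigma_f^2H_1$, both with $s=q/2\in(1,2]$. This yields
\[
\Gamma_n=\sum_{k\le n}D_k^2+O(n^{2/q}\log n)=\sigma_f^2H_n+O(n^{2/q}\log n)\quad\text{a.s.}
\]
As $H_k-H_{k-1}=O(k^{1/q})$ by (F5), we obtain
\begin{equation}\label{clock}
\sigma_T^2=\sigma_f^2T+O(T^{2/q}\log T)\quad\text{a.s.}
\end{equation}
Now (F5) gives $\Delta(T)=O(T^{1/q})$ and $W(\sigma_T^2)-W(\sigma_f^2T)=O(T^{1/q}\log T)$. Substituting these bounds in \eqref{decomp} completes the proof.
\end{proof}

\subsection{Theorem \ref{main}}

\subsubsection{Proof of the approximation}

\begin{proof}
If $p>4$, replacing $(p,\varepsilon)$ by $(4,p+\varepsilon-4)$ preserves the hypotheses and the conclusion. So let $p\le4$, and put $r=p+\varepsilon$. The inequality $q_*>1+p/2$ is equivalent to $\beta(p-2+2\varepsilon)>pr$. It holds because
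\[
(3+p/\varepsilon)(p-2+2\varepsilon)-pr=(6-p)\varepsilon+(p-2)(p/\varepsilon+3-p)\ge(p-2)(\varepsilon+p/\varepsilon-1)>0.
\]
Hence $q=\min\{q_*,4\}>1+p/2>2$. As in the previous proof, we may centre $f$ and start from $\pi_C$, and \eqref{decomp}--\eqref{clock} hold. Take $W_1=W$ and keep $\sigma_T^2$. It remains to approximate $\Delta$.

Let $\Delta^*$ equal $\Delta$ on the cycles with $B_k>k^{1/p}$, and let it vanish on the other cycles and at negative times. Then $|\Delta(n)-\Delta^*(n)|\le(n+1)^{1/p}$. A retained cycle contributes at most $2B_k$ to the variation of $\Delta^*$, including the jumps at its ends. Thus $v_n=\sum_{j=0}^n|\Delta^*(j)-\Delta^*(j-1)|$ satisfies
\[
\EE v_n\le2\sum_{k=1}^{n+1}\EE\big[B_k;\,B_k>k^{1/p}\big]\le2\,\EE B_1^q\sum_{k=1}^{n+1}k^{-(q-1)/p}=O(n^\gamma)
\]
for some $\gamma<1/2$, because $(q-1)/p>1/2$.

Take a Brownian motion $W_2$ independent of everything constructed so far. Put $\tau_{-1}^2=0$ and
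\[
\tau_n^2=\inf\{t\ge\tau_{n-1}^2:W_2(t)=\Delta^*(n)\},\qquad\tau_T^2=\tau^2_{\lfloor T\rfloor}.
\]
By the strong Markov property and symmetry, given $X$ the variable $\tau_n^2$ has the law of the first passage time of a Brownian motion to the level $v_n$. The reflection principle gives $\PP(\tau_n^2>t\mid X)\le v_n/\sqrt t$, so
\[
\PP(\tau_n^2>n/\log n)=O\big(n^{\gamma-1/2}\sqrt{\log n}\big).
\]
This is summable along $n=2^j$. The Borel--Cantelli lemma and monotonicity give $\tau_T^2=O(T/\log T)$ a.s.

Finally, cycles begin at integer times. Hence for $n\le T<n+1$, \eqref{decomp} gives
\[
|S(T)-W_1(\sigma_T^2)-W_2(\tau_T^2)|\le|g(Y_0)|+(n+1)^{1/p}+\int_n^{n+1}|f(X_s)|\,ds.
\]
By (F5) the integral is $O(n^{1/r})$ a.s.\ under $\PP_\pi$, and so also under $\PP\ll\PP_\pi$. This proves \eqref{split}.
\end{proof}

\subsubsection{Proof of the variance formula}

\begin{proof}
By \eqref{erg}, for $n\ge1$ and a constant $c$,
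\[
\|U^{n-1}(y,\cdot)-\pi\|\le\PP_y(T_{n-1}<n/2)+V(y)(n/2)^{-\beta}\le c\,(1+V(y))\,n^{-\beta}.
\]
The split chain therefore satisfies the hypothesis of Lemma \ref{return} with the function $c(1+KV)$, whose integral under the invariant law $\pi\otimes du$ is $c(1+\pi(V))$. So its return time to $A$ has a moment of order $\beta+1$.

One step after a visit to $A$, the split chain has law $\nu\otimes du$. Hence, under $\PP_\nu$, the index $J=\min\{n\ge1:(X_{T_n},\zeta_n)\in A\}$ is stochastically dominated by a sum of two return times. Now $R_1=T_{J+1}$, so
\[
\PP_\nu(R_1>2n)\le\PP_\nu(J\ge n)+\PP_\nu(T_n>2n),
\]
where the last term decays exponentially. Thus $\EE_\nu R_1^{\beta+1}<\infty$. Together with \eqref{occ} and \eqref{young}, this gives $\EE_\nu\xi_1^2<\infty$.

By the central limit theorem for stationary, square-integrable, one-dependent sequences \cite{Diananda}, $S(R_n)/\sqrt n$ converges in law to $\mathcal N(0,\sigma_\xi^2)$. On the other hand, $R_n/n\to\varrho$ a.s.\ and $\Var_\nu(R_n)=O(n)$. Theorem \ref{one} and (F5) then show that $(S(R_n)-W(\sigma_f^2\varrho n))/\sqrt n\to0$ in probability. Comparing the two limit laws gives $\sigma_\xi^2=\sigma_f^2\varrho$, which is \eqref{var}.
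\end{proof}

\subsection{Proof of Proposition \ref{sharp}}

\begin{proof}
An irreducible chain on a countable discrete space, with bounded jump rates and an invariant probability measure, satisfies Assumption \ref{LLass}; its densities are taken with respect to counting measure.

Choose $c>0$ with $\sigma_T^2+\tau_T^2\le cT$ for large $T$. For large $k$, put $n_k=\lceil k/b_k\rceil$ and $t_k=4n_k2^k$, and divide $[0,t_k]$ into $2n_k$ blocks of length $2^{k+1}$. On at least $n_k$ blocks, $\sigma^2+\tau^2$ increases by at most $4c2^k$. Select $n_k$ such blocks. This selection is deterministic.

Over the second half of a selected block, the increments of $W_1(\sigma^2_T)$ and $W_2(\tau^2_T)$ are each centred Gaussian with variance at most $4c2^k$. The probability that any of these $2n_k$ increments exceeds $k2^{k/2}$ in absolute value is at most $4n_ke^{-k^2/(8c)}$, which is summable.

Consider the event that coordinate $k$ is replaced exactly once in a given block, during its first half and by the value $1$. These events are independent over blocks and have probability $e^{-2}b_k$. The probability that none occurs in the selected blocks is at most $\exp(-e^{-2}k)$, which is also summable. When one occurs, $S$ increases by at least $2^k(2^{k\beta/r}-\pi(f))$ over the second half of that block.

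By the Borel--Cantelli lemma, almost surely for all large $k$,
\[
\sup_{T\le t_k}|S(T)-W_1(\sigma_T^2)-W_2(\tau_T^2)|\ge\tfrac13\,2^{k(1+\beta/r)}=\tfrac13\big(2^{k(\beta+1)}\big)^{1/q_*}.
\]
Since $t_k=O(k^32^{k(\beta+1)})$ and the error is locally bounded, the claim follows.
\end{proof}

\end{document}
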